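# When Does Backpropagation Solve the Convex Program? A Sharp Condition on the Data for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a two-layer ReLU network solves the convex max-margin program when the data are orthogonal separable. We determine how far this phenomenon extends among linearly separable datasets. The answer is given by the sign of one number, the residual correlation: the smallest inner product between two samples of a class after samples of the other class are projected out. If it is positive, every KKT point is dual feasible, and the flow of a wide network reaches the global optimum from random balanced initializations of any scale. If it is negative, some training set on the same rays has non-optimal local minimizers at every width. Under an additional condition on angles, the flow then misses the optimum from almost every small initialization, however wide the network is. We also show that spike-free matrices are those whose Gram matrix is an inverse M-matrix, and that this is exactly the condition for non-optimal local minimizers to be absent under all labelings and resamplings.

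## 1 Introduction

An over-parameterized network can fit its training set in many ways, and the training algorithm decides which fit is returned. Let $X\in\mathbb R^{N\times d}$ have nonzero rows $x_1,\dots,x_N$, and let $y\in\{1,-1\}^N$. For a linear model with the logistic loss, gradient descent selects the max-margin separator [2]. For a homogeneous network $f(\theta;x)$, a gradient flow that fits the data converges in direction to a KKT point of

$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_nf(\theta;x_n)\ge1,\ n\in[N],\tag{1}$$

see [3, 4]. This problem is non-convex, so such a point need not be optimal.

For two-layer ReLU networks, (1) has a convex reformulation [5, 1]. Wang and Pilanci [1] proved that a KKT point of (1) solves it when its multiplier is dual feasible. They studied this criterion for two families of data that look unrelated. On orthogonal separable data, where the classes are nonpositively correlated, they obtained convergence of the flow to the optimum. On spike-free data [7], where all samples may be positively correlated, they obtained dual feasibility under an assumption on the activation patterns.

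This leaves open which geometry of the data makes backpropagation solve the convex program. In this work we give one condition that covers both families, prove global convergence under its strict form, and prove converses. The converse for the flow holds at every width, so over-parameterization does not help.

### 1.1 Related Work

The following papers give sufficient conditions. Orthogonal separability was introduced by Phuong and Lampert [6]. Lyu et al. [8, Theorem H.2] show that all KKT points are optimal on such data, and finer descriptions of the dynamics appear in [10, 11]. In the complexity classification of [12], this is the class that is solved exactly. Global optimality is also known for leaky ReLU networks on symmetric [8] or nearly orthogonal [14] data, and for univariate networks with a skip connection [15]. Chizat and Bach [13] prove it for smooth units at infinite width, assuming that training converges.

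The negative results concern particular constructions. Vardi et al. [9] exhibit flows whose limit is not locally optimal. Boursier and Flammarion [16] show that early alignment can spoil regression at any width. The closest result to our Theorem 3 is in [8], where three added points drive a leaky ReLU network to a suboptimal linear classifier. We use a similar collapse of neurons, but we may only use directions already present in the data, and the argument must work up to the boundary of our condition.

## 2 Preliminaries

This section fixes the model and states the main results.

### 2.1 Problem setting

We consider $f(\theta;x)=\sum_{i=1}^m a_i(w_i^Tx)_+$ with $\theta=(w_i,a_i)_{i\le m}$. Write

$$q_n=y_nf(\theta;x_n),\qquad \mathcal I_\pm=\{n:y_n=\pm1\},\qquad G_\lambda(u)=\lambda^T(Xu)_+ .$$

Let $P^*$ be the infimum of (1) over all widths. It is the value of the convex program in [1, Proposition 2], whose dual is

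$$\max_\lambda\ y^T\lambda\quad\text{s.t.}\quad y_n\lambda_n\ge0,\qquad\max_{\|u\|\le1}|G_\lambda(u)|\le1.\tag{2}$$

A feasible $\theta$ is *optimal* if $\frac12\|\theta\|^2=P^*$. The normalized margin $\gamma(\theta)=2\min_nq_n/\|\theta\|^2$ is at most $1/P^*$.

The loss is $L=\sum_n\ell(q_n)$ with $\ell(q)=\log(1+e^{-q})$. A *flow* is any solution of the Clarke inclusion $\dot\theta\in-\partial^\circ L(\theta)$. As in [1], initializations are balanced: $|a_i|=\|w_i\|>0$ for all $i$.

### 2.2 Outline of our contributions

For $T\subseteq[N]$, let $\Pi_T$ be the Euclidean projection onto the cone $\{u:x_t^Tu\le0\text{ for all }t\in T\}$. This is the cone of neurons that are switched off on $T$.

**Definition 1.** The *residual correlation* of $(X,y)$ is

$$\Delta(X,y)=\min\ (\Pi_Tx_n)^T(\Pi_Tx_{n'}).$$

The minimum is over all $n,n'$ in one class, possibly equal, and all subsets $T$ of the other class, possibly empty.

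**Definition 2.** A *resample* of $(X,y)$ is a nonempty finite training set whose points have the form $(cx_n,y_n)$ with $c>0$. Samples may be omitted or repeated.

Orthogonal separability and spike-freeness pass to resamples, and so do the conditions $\Delta\ge0$ and $\Delta>0$. Our converses show that, among hypotheses with this invariance, ours cannot be weakened. We start with the landscape.

**Theorem 1.** *Let $(X,y)$ be linearly separable.*

*(a) If $\Delta\ge0$, then on every resample and at every width, each local minimizer of (1) is optimal. All optimal networks compute the same function $f^*(x)=(x^Tu^*)_+-(x^Tv^*)_+$. If $\Delta>0$, then every KKT point is optimal.*

*(b) If $\Delta<0$, then there is a resample on which (1) has a non-optimal local minimizer at every width $m\ge2$.*

The next theorem does not assume that the flow fits the data.

**Theorem 2.** *Let $\Delta>0$. There are nonempty open cones $\mathcal A_+$ and $\mathcal A_-$, depending only on the data, with the following property. Suppose that at some time a flow has a neuron with $a_i>0$, $w_i\in\mathcal A_+$ and a neuron with $a_j<0$, $w_j\in\mathcal A_-$. Then*

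$$L(\theta(t))\to0,\qquad\gamma(\theta(t))\to1/P^*,\qquad\frac{f(\theta(t);x)}{\min_nq_n(t)}\to f^*(x)\ \text{ for all }x.$$

*The hypothesis holds in the following cases.*

*(i) With probability at least $1-2(1-p_0)^m$, if the initial signs and directions are independent and uniform. Here $p_0>0$ depends only on the data, and the initial norms are arbitrary.*

*(ii) For $\theta(0)=s\theta_0$ and all small $s>0$, if $\theta_0$ has a neuron of each sign with $a_i\,y^T(Xw_i)_+>0$.*

On orthogonal separable data we have $\Pi_Tx_n=x_n$ in Definition 1, so $\Delta>0$. Case (ii) then recovers the binary convergence result of [1].

**Theorem 3.** *Let $(X,y)$ be linearly separable. Suppose that either*

*(a) two samples of one class make an angle strictly between $90^\circ$ and $120^\circ$, or*

*(b) all angles within each class are acute and $\Delta<0$.*

*Then there are a resample and $\eta>0$ such that the following holds on that resample. For every width, almost every balanced $\theta_0$ and all sufficiently small $s>0$, every flow from $s\theta_0$ satisfies*

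$$\limsup_{t\to\infty}\gamma(\theta(t))\le\frac1{(1+\eta)P^*}.$$

Together, Theorems 2 and 3 give a zero–one law. Suppose that the angles within each class are below $120^\circ$, that none equals $90^\circ$, and that $\Delta\ne0$. Either the success probability tends to one with the width on every resample, or on some resample it vanishes at every width as the initialization shrinks.

Finally, we remove the labels. Recall that $X$ is *spike-free* if for every $\|u\|\le1$ there is $\|z\|\le1$ with $(Xu)_+=Xz$.

**Theorem 4.** *Suppose that no row of $X$ is a positive multiple of another. If $X$ is spike-free, its rows are linearly independent. For linearly independent rows, the following are equivalent.*

1. *$X$ is spike-free.*
2. *$(XX^T)^{-1}$ has no positive off-diagonal entry.*
3. *$\Delta(X,y)\ge0$ for every $y$.*
4. *For every labeling, resample and width, each local minimizer of (1) is optimal.*

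*If all off-diagonal entries of $(XX^T)^{-1}$ are negative, then $\Delta(X,y)>0$ for every $y$. Theorem 2 then applies to all $2^N$ labelings.*

### 2.3 Convex Geometry of the Residual Correlation

The dual constraint in (2) maximizes a linear function over the rectified ellipsoid $\{(Xu)_+:\|u\|\le1\}$. At a KKT point, each nonzero neuron is a stationary point of this problem. A positive neuron is attracted by the positive samples on which it is active, and the negative samples push it toward the cone where they are switched off. A neuron attracted by $x_n$ alone and held back by $T$ rests in the direction $\Pi_Tx_n$. When $\Delta>0$, this direction activates all the other positive samples, so the neuron cannot stay there. This leaves a single stationary direction for each class.

The condition restricts the shape of each class as seen from the other, and it allows the classes to be arbitrarily close in angle. For circular cones the threshold is explicit.

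**Corollary 1.** *Let $d\ge3$. Let the classes lie in circular cones of half-angle $r\in(0,\pi/2)$ whose axes make an angle $D>2r$. If*

$$\sqrt2\,\sin r<\sin\big(\min\{D-r,\pi/2\}\big),$$

*then every training set from these cones has $\Delta>0$. If the reverse strict inequality holds, then some training set from these cones, with at most three distinct points, satisfies the conclusion of Theorem 3.*

For narrow cones the threshold is $D\approx(1+\sqrt2)\,r$. Orthogonal separability requires $D\ge\pi/2+2r$.

## 3 Convex max-margin problem

A *gate vector at $u$* is a vector $g\in[0,1]^N$ with $g_n=1$ if $x_n^Tu>0$ and $g_n=0$ if $x_n^Tu<0$. A KKT point of (1) is a feasible $\theta$ for which there are $\lambda\in\mathbb R^N$ and gate vectors $(g_{ni})_n$ at $w_i$ such that

$$w_i=a_i\sum_n\lambda_ng_{ni}x_n,\qquad a_i=G_\lambda(w_i),\qquad y_n\lambda_n\ge0,\qquad\lambda_n(q_n-1)=0.\tag{3}$$

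This includes all KKT points in the sense of Clarke.

The convex program of [1] has a block of variables for each activation pattern. Allowing only one neuron per class gives the second-order cone program

$$\min_{u,v}\ \|u\|+\|v\|\quad\text{s.t.}\quad\begin{cases}x_n^Tu-(x_n^Tv)_+\ge1,&n\in\mathcal I_+,\\ x_n^Tv-(x_n^Tu)_+\ge1,&n\in\mathcal I_-.\end{cases}\tag{4}$$

**Proposition 1.** *For linearly separable data and every $m\ge2$, problem (1) has a local minimizer whose objective equals the value of (4), and in which every neuron is active on its whole class.*

By Theorem 1, the value of (4) is therefore $P^*$ whenever $\Delta\ge0$.

## 4 Dual feasibility and the residual correlation

Definition 1 involves one attracting sample at a time. The following lemma passes to arbitrary combinations. It holds for either sign of $\Delta$.

**Lemma 1.** *Let $u=\sum_ny_nc_nx_n$ with $c\ge0$. Suppose that $x_t^Tu\ge0$ for every $t\in\mathcal I_-$ with $c_t>0$. Then*

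$$x_p^Tu\ge\Delta\sum_{n\in\mathcal I_+}c_n\qquad\text{for all }p\in\mathcal I_+.$$

*The sum on the right is positive if $u\ne0$.*

**Proposition 2.** *Let $\Delta\ge0$, and consider a KKT point with $g_{ni}=1$ whenever $y_na_i>0$. Then $\lambda$ is feasible in (2) and $\theta$ is optimal. All optimal networks compute the same function, which has one neuron per class. If $\Delta>0$, every KKT point satisfies the condition on the gates.*

This unifies Propositions 4 and 5 of [1]. For $\Delta>0$ it also removes their assumption on the activation patterns. The next proposition goes in the other direction.

**Proposition 3.** *Let $(X,y)$ be linearly separable with $\Delta<0$. After possibly exchanging the labels, there are $p,p'\in\mathcal I_+$, $T\subseteq\mathcal I_-$ and $\epsilon,\eta>0$ with the following property. Take any resample whose distinct points are $x_p$, $x_{p'}/\epsilon$ and $x_t/\epsilon$ for $t\in T$. On it, every feasible network that satisfies*

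$$a_i>0\ \text{ and }\ x_p^Tw_i>0\quad\Longrightarrow\quad x_{p'}^Tw_i\ge0\tag{5}$$

*has $\frac12\|\theta\|^2\ge(1+\eta)P^*$. If the angles within each class are acute, then also $x_t^Tx_p>0$ and $x_t^Tx_{p'}>0$ for all $t\in T$.*

**Remark 1.** The equivalence of statements 1 and 2 in Theorem 4 is the finite-dimensional Beurling–Deny criterion [18]. The link between M-matrices and partial correlations is also classical [19]. Their connection with the training problem is what is new here.

The strict form of statement 2 is an open condition. By the Sherman–Morrison formula, it holds for orthogonal inputs with a bias coordinate appended. Hierarchical data with a strictly ultrametric Gram matrix satisfy statement 2 by [20].

## 5 Subgradient flow dynamics

In this section the data are linearly separable, and we fix $w^\circ$ with $y_nx_n^Tw^\circ\ge1$ for all $n$. For almost every $t$, a flow satisfies

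$$\dot w_i=a_i\sum_n\lambda_ng_{ni}x_n,\qquad\dot a_i=G_\lambda(w_i),\qquad\lambda_n=-y_n\ell'(q_n),\tag{6}$$

with gate vectors $(g_{ni})_n$ at $w_i$. Our first lemma is a perceptron argument, as in [17].

**Lemma 2.** *There is a constant $C$, depending only on the data, such that*

$$\|\dot w_i\|\ge\frac{|a_i|}{\|w^\circ\|}\sum_ng_{ni}|\lambda_n|,\tag{7}$$

$$\|w_i(t')\|\le C\big(\|w_i(t)\|+\|w_i(0)\|\big)\qquad\text{for }t'\le t.\tag{8}$$

The margin analysis of [3] starts only after all samples are classified correctly. Before that, a sample on which no neuron is active contributes $\log2$ to the loss. We therefore measure the loss from the nearest multiple of $\log 2$, and set

$$E=\operatorname{dist}\big(L,(\log2)\mathbb Z\big),\qquad h=\log(1/E),\qquad A=\{n:q_n>1\}.$$

Given $\epsilon_0>0$, call a time *slow* if $E>0$ and $\|\dot\theta\|^2\le\epsilon_0E^{3/2}$. Call it *fast* otherwise.

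**Lemma 3.** *Let $\epsilon_0$ be small enough, depending only on the data. The length of the path traveled at fast times is bounded in terms of $\epsilon_0$ and the initial loss. At slow times, $h\ge2$ and the following hold.*

*(a) $L=(N-|A|)\log2+E$, and hence $\dot h=\|\dot\theta\|^2/E$.*

*(b) $q_n\ge h-1$ for $n\in A$, and $\sum_n|\lambda_n|q_n\ge(h-1)E$.*

*(c) $\|\dot\theta\|\ge cE\sqrt h$, where $c>0$ depends only on the data.*

*(d) If a neuron with $\|w_i\|>4\|w^\circ\|\|\dot\theta\|$ is active on $x_n$, then $n\in A$.*

It follows that a sample served by a large neuron keeps a large margin, whether or not the other samples are ever fitted.

**Lemma 4.** *Suppose that $\|\theta(t_1)\|\le1$, and that at each time in $[t_1,t_2]$ some neuron with $\|w_i\|\ge\delta$ is active on $x_n$. Then $q_n\ge c\|\theta\|^2-C$ on $[t_1,t_2]$, where $c,C>0$ depend only on the data and $\delta$.*

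### 5.1 Datasets with positive residual correlation

When the classes are positively correlated, negative samples can switch a positive neuron off completely. We identify neurons to which this cannot happen.

For $n\in\mathcal I_-$, put $r_n=\Pi_{\mathcal I_+}x_n$, and call $n$ *exposed* if $r_n\ne x_n$. Define

$$\mathcal A_+=\Big\{w:\ \max_{p\in\mathcal I_+}x_p^Tw>0,\quad r_n^Tw<0\text{ for every exposed }n\in\mathcal I_-\Big\},$$

and define $\mathcal A_-$ symmetrically. Orthogonal separable data have no exposed samples, so for them one can take $p_0=1/4$ in Theorem 2.

**Lemma 5.** *Let $\Delta>0$. Then the data are linearly separable and $\mathcal A_+$ is a nonempty open cone.*

*(a) If $a_i>0$ and $w_i(t_0)\in\mathcal A_+$, then $\inf_{t\ge t_0}\max_{p\in\mathcal I_+}x_p^Tw_i(t)>0$.*

*(b) If a positive neuron of $\theta_0$ has $y^T(Xw_i)_+>0$, then for all small $s$ it enters $\mathcal A_+$ along every flow from $s\theta_0$.*

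**Proposition 4.** *Under the hypothesis of Theorem 2, the loss falls below $\log2$ in finite time.*

The idea is as follows. The neurons protected by Lemma 5 force the norm to diverge. By Lemma 3, the ratio $(h-1)/\|\theta\|^2$ behaves like the smoothed margin of [3], even if some samples are not fitted. This produces times at which $\dot\theta$ is almost parallel to $\theta$. At those times Lemma 1 shows that the largest neurons are active on their whole classes, so no sample is left out.

### 5.2 Datasets with negative residual correlation

For linear networks, $a_ia_j-w_i^Tw_j$ is conserved [21]. A one-sided version holds for ReLU networks.

**Lemma 6.** *While two positive neurons are both active on all of $\mathcal I_+$, the quantity $\|w_i\|\|w_j\|-w_i^Tw_j$ is nonincreasing.*

To prove Theorem 3(b), we repeat the two positive points of Proposition 3 many times. Every positive neuron that is active on one of them soon becomes active on both. Lemma 6 then ties these neurons together. One of them can lose a sample only if they all nearly lose it, and we rule this out using Lemma 4. Hence (5) holds forever.

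**Remark 2.** Theorem 2 of [1] asserts convergence for $K$ classes, trained one against the rest, when inner products are positive within classes and nonpositive across classes. For $K\ge3$, the merged "rest" class can contain obtuse pairs, and the assertion fails. A counterexample with three samples is given at the end of Appendix E.3.

## 6 Conclusion

For linearly separable data, the sign of the residual correlation decides whether every resample is free of non-optimal local minimizers. If the angles within each class are below $120^\circ$, it also decides, apart from boundary cases, whether gradient flow from small initialization solves the convex program on every resample. Orthogonal separability is a special case of the condition, and spike-freeness is its label-free form.

Our converses produce a bad resample; they do not say that training fails on the original sample. We also leave open the dynamics when $\Delta=0$, the behavior of wide networks on the remaining angle configurations, and data that are not linearly separable.

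## A Conventions and standard facts

A neuron is *positive* if $a_i>0$, and its class is then $\mathcal I_+$. It is *active* on $x$ if $x^Tw_i>0$. Every statement about positive neurons has a mirror image for negative ones. If a class is empty, the requirements on neurons of that sign are dropped. The constants $c,C>0$ may change from line to line.

**Projections.** By Moreau's decomposition, $u=\Pi_Tx$ if and only if

$$u=x-\sum_{t\in T}c_tx_t,\qquad c_t\ge0,\qquad x_t^Tu\le0,\qquad c_t\,x_t^Tu=0\quad(t\in T).\tag{9}$$

Applying (9) to another vector $x'$ gives

$$x'^Tu\le(\Pi_Tx')^Tu,\quad\text{with equality if }x_t^Tu=0\text{ for all }t\in T.\tag{10}$$

**Multipliers.** We use Clarke's multiplier rule [22, Theorem 6.1.1] in two ways. First, a maximizer $v$ of $G_\lambda$ on the unit ball with value $V>0$ satisfies $Vv=\sum_n\lambda_ng_nx_n$ for a gate vector $g$ at $v$. Second, local minimizers of $\frac12\|\theta\|^2$ under locally Lipschitz, 2-homogeneous constraints $q_n\ge1$ are KKT points. Indeed, Euler's identity prevents the multiplier of the objective from vanishing.

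**Flows.** An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $\frac d{dt}(x_n^Tw_i)_+=g_{ni}x_n^T\dot w_i$ almost everywhere, and (6) gives

$$\dot L=-\|\dot\theta\|^2,\qquad\frac d{dt}\|\theta\|^2=4\sum_n|\lambda_n|q_n,\qquad\frac d{dt}\big(a_i^2-\|w_i\|^2\big)=0.$$

Since $|\lambda_n|\le1$, we have $|\dot a_i|\le C|a_i|$. So neurons stay balanced, keep their signs and grow at most exponentially.

**Late phase.** We use the following theorem of Lyu and Li [3]. If $L(\theta(t_0))<\log2$, then $L\to0$, $\|\theta\|\to\infty$, and every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of (1).

## B Proofs in Section 3

### B.1 Proof of Proposition 1

Problem (4) is feasible, with $u=w^\circ$ and $v=-w^\circ$. Let $(u,v)$ be a minimizer. Split $u$ and $v$ into $m$ positive multiples of themselves in total, using at least one for each nonempty class. Realize each piece as $|a_i|w_i$ with a balanced neuron of the appropriate sign. The resulting network is feasible, has objective $\|u\|+\|v\|$, and has every neuron active on its whole class.

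Nearby networks have the same signs and the same activity property. For a feasible one, put $u'=\sum_{a_i>0}a_iw_i$ and $v'=\sum_{a_i<0}|a_i|w_i$. By subadditivity of $(\cdot)_+$, the pair $(u',v')$ is feasible in (4). Therefore $\frac12\|\theta\|^2\ge\|u'\|+\|v'\|\ge\|u\|+\|v\|$. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 1

Let $T=\{t\in\mathcal I_-:c_t>0\}$. If $c$ vanishes on $\mathcal I_+$, then $\|u\|^2=-\sum_{t\in T}c_tx_t^Tu\le0$. This proves the last assertion.

For the inequality we use induction on $|T|$. Write $u(b)=\sum_ny_nb_nx_n$, and consider the pointed polyhedral cone

$$\{b\in\mathbb R^{\mathcal I_+\cup T}:\ b\ge0,\ \ x_t^Tu(b)\ge0\text{ for }t\in T\}.$$

It contains $c$, and the claimed inequality is linear. So it suffices to check the inequality for $b$ on an extreme ray.

If $b_t=0$ for some $t\in T$, the induction hypothesis applies to $b$. Suppose instead that $b_t>0$ for all $t\in T$, which includes the case $T=\emptyset$. On an extreme ray at least $|\mathcal I_+|+|T|-1$ constraints are tight. So at most one of the constraints $b_n\ge0$ for $n\in\mathcal I_+$ and $x_t^Tu(b)\ge0$ for $t\in T$ is slack.

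If $b$ vanishes on $\mathcal I_+$, then $u(b)=0$ and the inequality holds. Otherwise exactly one $n\in\mathcal I_+$ has $b_n>0$, and $x_t^Tu(b)=0$ for all $t\in T$. By (9), $u(b)=b_n\Pi_Tx_n$. By (10),

$$x_p^Tu(b)=b_n(\Pi_Tx_p)^T(\Pi_Tx_n)\ge b_n\Delta.\qquad∎$$

### C.2 Proof of Proposition 2

Equations (3) imply $\|w_i\|=|a_i|$. If $\mathcal I_+$ is empty, then $G_\lambda\le0$. Otherwise feasibility provides a positive neuron. Its direction $u_+$ satisfies $u_+=\sum_n\lambda_ng_{ni}x_n$ and $G_\lambda(u_+)=1$. When $\Delta>0$, Lemma 1 shows that every such neuron is active on all of $\mathcal I_+$. This proves the last assertion.

Let $v$ maximize $G_\lambda$ on the unit ball. The multiplier rule and Lemma 1 give $x_p^Tv\ge0$ for all $p\in\mathcal I_+$. We have $g_{pi}=1$ on $\mathcal I_+$ and $(x_n^Tv)_+\ge g_{ni}x_n^Tv$ on $\mathcal I_-$. Hence

$$1\le G_\lambda(v)\le\sum_n\lambda_ng_{ni}x_n^Tv=u_+^Tv\le1.$$

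So the maximum equals $1$ and is attained only at $u_+$. The same argument applies to $-G_\lambda$, with maximizer $u_-$. Thus $\lambda$ is dual feasible.

Every feasible network $\theta'$, of any width, now satisfies

$$\tfrac12\|\theta'\|^2\ge\sum_i|a_i'|\|w_i'\|\ge\sum_ia_i'G_\lambda(w_i')=\sum_n\lambda_nf(\theta';x_n)\ge y^T\lambda.$$

By (3), equality holds throughout for $\theta$, so $\theta$ is optimal. This step is the criterion of [1, Theorem 3].

Equality also holds for every other optimal network. Such a network therefore computes $\alpha(x^Tu_+)_+-(P^*-\alpha)(x^Tu_-)_+$ for some $\alpha$. Some $p\in\mathcal I_+$ has $\lambda_p>0$, and the output at $x_p$ must equal $1$. This forces $x_p^Tu_+>0$ and determines $\alpha$. ∎

### C.3 Proof of Proposition 3

Choose an inclusion-minimal subset of the samples with negative residual correlation. After exchanging labels if needed, it has the form $\{p,p'\}\cup T$, where $p\ne p'$ and $(\Pi_Tx_p)^T(\Pi_Tx_{p'})<0$. Write

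$$u_0=\Pi_Tx_p=x_p-z,\qquad z=\sum_{t\in T}c_tx_t,\qquad H=\|u_0\|>0.$$

By (10), $x_{p'}^Tu_0<0$.

Let $T'=\{t:c_t>0\}$. Then $u_0=\Pi_{T'}x_p$, and (10) gives $(\Pi_{T'}x_{p'})^Tu_0=x_{p'}^Tu_0<0$. Minimality forces $T'=T$. Hence $x_t^Tu_0=0$ and $x_t^Tx_p=\sum_{t'}c_{t'}x_t^Tx_{t'}$ for all $t\in T$. This is positive if the angles within each class are acute. The same argument applies to $p'$, which proves the last assertion.

The function $H^{-2}(x^Tu_0)_++\epsilon\,x^Tw^\circ$ is a network with three neurons, and it is feasible on the resample. Therefore

$$P^*\le1/H+2\epsilon\|w^\circ\|.\tag{11}$$

For the lower bound, put $G(u)=(x_p^Tu)_+-\sum_tc_t(x_t^Tu)_+$. We bound the contributions of the two kinds of neurons separately.

*Positive neurons.* If $x_p^Tw\le0$, then $G(w)\le0$. Otherwise (5) gives $x_{p'}^Tw\ge0$, and so

$$G(w)\le u_0^Tw\le H_1\|w\|,\qquad H_1=\max\{u_0^Tu:\|u\|\le1,\ x_{p'}^Tu\ge0\}<H.$$

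*Negative neurons.* Let $H_2$ be the maximum of $-G$ on the unit ball, attained at $v$. We claim that $H_2<H$, and may assume $H_2>0$. By minimality, $T\cup\{p\}$ has nonnegative residual correlation. The multiplier rule and Lemma 1, with the labels exchanged, give $x_t^Tv\ge0$ on $T$. Take $g=\|z\|^2/\|x_p\|^2\in[0,1]$. Since $z\perp u_0$,

$$H_2=z^Tv-(x_p^Tv)_+\le\|z-gx_p\|=H\,\frac{\|z\|}{\|x_p\|}<H.$$

A feasible network that satisfies (5) therefore obeys

$$1\le f(\theta;x_p)-\sum_tc_tf(\theta;x_t)=\sum_ia_iG(w_i)\le\max\{H_1,H_2\}\cdot\tfrac12\|\theta\|^2.$$

Comparison with (11) proves the claim for small $\epsilon$ and $\eta$. ∎

## D Proofs in Section 5

### D.1 Proof of Lemma 2

Let $x_{\max}=\max_n\|x_n\|$. By (6),

$$\operatorname{sign}(a_i)\,\dot w_i^Tw^\circ\ge|a_i|\sum_ng_{ni}|\lambda_n|\ge\|\dot w_i\|/x_{\max}.$$

The first inequality gives (7). Integration shows that the path of $w_i$ on $[0,t]$ has length at most $x_{\max}\|w^\circ\|\,\|w_i(t)-w_i(0)\|$. This gives (8). ∎

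### D.2 Proof of Lemma 3

On $\{E=0\}$ we have $\dot\theta=0$ almost everywhere. At the other fast times, $\|\dot\theta\|\le\epsilon_0^{-1/2}E^{-3/4}(-\dot L)$. So the fast path length is at most

$$\epsilon_0^{-1/2}\int_0^{L(\theta(0))}\operatorname{dist}\big(v,(\log2)\mathbb Z\big)^{-3/4}\,dv<\infty.$$

By balance, $|q_n|\le\|x_n\|\sum_ia_i^2$, where the sum is over neurons active on $x_n$. Together with (7), this gives

$$\lambda_n^2|q_n|\le C\|\dot\theta\|^2.\tag{12}$$

Consider a slow time. If $n\notin A$, then $|\lambda_n|\ge1/4$. So (7) proves (d), and (12) gives $|q_n|\le C\epsilon_0E^{3/2}$. If $n\in A$, then $\ell(q_n)\le2|\lambda_n|\le C\sqrt{\epsilon_0}$.

Put $L_A=\sum_{n\in A}\ell(q_n)$. For small $\epsilon_0$, we obtain

$$\sum_{n\notin A}|q_n|\le E^{3/2},\qquad\big|L-(N-|A|)\log2-L_A\big|\le E^{3/2}.$$

Moreover, $(N-|A|)\log2$ is the multiple of $\log2$ nearest to $L$, and $E\le C\sqrt{\epsilon_0}$. If $L$ were below this multiple, we would have $E\le E^{3/2}$, which is impossible. This proves (a), the bound $h\ge2$, and $|L_A-E|\le E^{3/2}$.

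For $n\in A$ and small $E$, we have $e^{-q_n}=e^{\ell(q_n)}-1\le\frac32E$, so $q_n\ge h-\frac12$. Also $|\lambda_n|=1-e^{-\ell(q_n)}\ge(1-2E)\ell(q_n)$. Hence

$$\sum_n|\lambda_n|q_n\ge\big(h-\tfrac12\big)(1-2E)(E-E^{3/2})-E^{3/2}\ge(h-1)E,$$

which proves (b). Finally, some $n\in A$ has $|\lambda_n|\ge E/(4N)$, and (12) gives (c). ∎

### D.3 Proof of Lemma 4

Start the flow at $t_1$, where the loss is at most $C$. Choose $\epsilon_0$ so small that Lemma 3(d) puts $n$ in $A$ at all slow times in $[t_1,t_2]$. Let $C_0$ bound the fast path length.

Divide $[t_1,t_2]$ into at most $C$ intervals, on each of which $L$ stays between two consecutive multiples of $\log2$. The claimed bound holds at $t_1$ with suitable constants. It suffices to carry it through one interval at the price of changing the constants.

Let the interval start at $\tau$, and suppose that $q_n(\tau)\ge c_1\|\theta(\tau)\|^2-C_1$. Let $\sigma(t)$ be the path length on $[\tau,t]$. We always have

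$$q_n(t)\ge q_n(\tau)-C\sigma(t)\big(\|\theta(\tau)\|+\sigma(t)\big).\tag{13}$$

Let $k\log2$ be the lower of the two multiples. The function $-\log(L-k\log2)$ is positive and nondecreasing, and it equals $h$ at slow times. At those times, Lemma 3(a) and (c) give $\dot h\ge c\sqrt h\,\|\dot\theta\|$. Integrating and using (b), we find that at every slow time $t'$,

$$\sigma(t')\le C_0+C\sqrt{h(t')}\le C_0+C\sqrt{q_n(t')+1}.$$

Suppose that $\sigma(t)>C_0$, and let $t'$ be the supremum of the slow times in $[\tau,t]$. By continuity, the bound on $\sigma(t')$ in terms of $q_n(t')$ still holds. The path from $t'$ to $t$ has length at most $C_0$. Therefore

$$q_n(t)\ge c\,\sigma(t)^2-C\big(\|\theta(t)\|+1\big).\tag{14}$$

Fix $\zeta\in(0,1)$ small relative to $c_1$. If $\sigma(t)\le C_0+\zeta\|\theta(\tau)\|$, then (13) gives $q_n(t)\ge\frac{c_1}2\|\theta(\tau)\|^2-C$, while $\|\theta(t)\|\le2\|\theta(\tau)\|+C_0$. Otherwise $\|\theta(t)\|\le(1+1/\zeta)\sigma(t)$ and (14) applies. In both cases $q_n(t)\ge c\|\theta(t)\|^2-C$. ∎

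### D.4 Proof of Lemma 5

Let $n\in\mathcal I_-$. By (9), and by Lemma 1 with the labels exchanged,

$$x_n=r_n+\sum_{p\in\mathcal I_+}B_{np}x_p,\quad B_{np}\ge0,\qquad r_n^Tx_p\le0\ \ (p\in\mathcal I_+),\qquad r_n^Tx_t>0\ \ (t\in\mathcal I_-).\tag{15}$$

The mirror statements hold for $r_p=\Pi_{\mathcal I_-}x_p$. Hence $r_p-r_n$ separates the classes strictly. The cone $\mathcal A_+$ is open, and by (15) it contains $x_p-\epsilon x_n$ for small $\epsilon>0$.

(a) By (6) and (15), each $r_n^Tw_i$ is nonincreasing. Put $M(t)=\max_{p\in\mathcal I_+}x_p^Tw_i(t)$. Choose $\delta\in(0,M(t_0))$ such that $r_n^Tw_i(t_0)+\delta\sum_pB_{np}<0$ for all exposed $n$.

Whenever $M(t)\le\delta$, (15) gives $x_n^Tw_i<0$ for all exposed $n$, so their gates vanish. The other negative samples have nonpositive inner products with all positive samples. The positive samples have positive inner products with each other. Hence $x_p^T\dot w_i\ge0$ for all $p\in\mathcal I_+$ at such times, and $M$ never falls below $\delta$.

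(b) Suppose that the claim fails along a sequence $s\to0$. The direction $u=w_i/\|w_i\|$ satisfies

$$\dot u=(I-uu^T)\sum_n\lambda_ng_nx_n,$$

and $\lambda\to y/2$ uniformly on bounded time intervals. As $g$ ranges over the gate vectors, the right side is an upper semicontinuous set-valued map with compact convex values. By Arzelà–Ascoli and the convergence theorem for differential inclusions [23], a subsequence converges locally uniformly to a solution with $\lambda=y/2$.

Along this solution, $\frac d{dt}G_\lambda(u)=\|\dot u\|^2$, and $G_\lambda(u)$ is initially positive and bounded above. So the solution has a limit point $\bar u$ with

$$G_\lambda(\bar u)\,\bar u=\sum_n\lambda_n\bar g_nx_n,\qquad G_\lambda(\bar u)>0,$$

where $\bar g$ is a gate vector at $\bar u$. By Lemma 1, $\bar u$ is active on all of $\mathcal I_+$.

Let $n$ be exposed. If $\bar g_t>0$ for some $t\in\mathcal I_-$, then (15) gives $r_n^T\bar u<0$. Otherwise $x_n^T\bar u\le0$, and $r_n^T\bar u=x_n^T\bar u-\sum_pB_{np}x_p^T\bar u<0$. Thus $\bar u\in\mathcal A_+$. Since $\mathcal A_+$ is open, the limiting solution enters it at a finite time, and so do the approximating flows. This is a contradiction. ∎

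### D.5 Proof of Proposition 4

Here the constants may depend on the trajectory. Write $\rho=\|\theta\|^2$. By Lemma 5(a), from some time on each class has a neuron whose norm is bounded below and which is active on some sample of that class. By (7),

$$\|\dot\theta\|\ge ce^{-C\rho}.\tag{16}$$

*Step 1: the norm diverges.* The quantity $E$ converges because $L$ does. If its limit were positive, then $\|\dot\theta\|$ would eventually be bounded below, at fast times by definition and at slow times by Lemma 3(c). This contradicts $\int\|\dot\theta\|^2dt<\infty$. So eventually $E=L-\lim L>0$, and $h$ increases to infinity.

On $[t,t+1]$ the parameter moves by at most $\sqrt{L(\theta(0))}$. Hence (16) gives

$$E(t)\ge\int_t^{t+1}\|\dot\theta\|^2\ge ce^{-C\rho(t)}.$$

Thus $h\le C(1+\rho)$ and $\rho\to\infty$.

*Step 2: there are almost radial times.* Let $\psi$ be the angle between $\theta$ and $\dot\theta$. At slow times, Lemma 3(b) gives $\dot\rho\ge4(h-1)E>0$. Therefore

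$$\dot h=\frac{\|\dot\theta\|^2}E=\frac{\dot\rho^2}{4E\rho\cos^2\psi}\ge(h-1)(1+\tan^2\psi)\,\frac{\dot\rho}\rho.$$

At late fast times $\dot h\ge0$, and the total variation of $\log\rho$ over these times is finite. Integrating from a late time gives

$$\log\frac{h-1}\rho\ge-C+\int_{\text{slow}}\tan^2\psi\;d\log\rho.$$

The left side is bounded above, while $\int_{\text{slow}}d\log\rho$ diverges. Hence $h-1\ge c\rho$, and there are slow times $t_k\to\infty$ with $\psi\to0$. Along a subsequence, $\theta/\|\theta\|$ and $\dot\theta/\|\dot\theta\|$ have a common limit $\bar\theta$.

*Step 3: all samples are fitted.* Since $\|\dot\theta(t_k)\|\to0$, Lemma 3(d) puts some positive sample in $A$ for large $k$. By Lemma 3(b), its margin is at least $c\rho$. So $\bar\theta$ has a neuron with $\bar a_i=\|\bar w_i\|>0$. For this neuron,

$$\frac{\dot w_i}{\|\dot\theta\|}=\sum_ny_nc_nx_n,\qquad c_n=\frac{a_ig_{ni}|\lambda_n|}{\|\dot\theta\|},$$

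and $\sum_nc_n\le\|w^\circ\|$ by (7). Passing to a limit gives $\bar w_i=\sum_ny_n\bar c_nx_n$, where $\bar c_n>0$ implies $x_n^T\bar w_i\ge0$.

By Lemma 1, $\bar w_i$ is active on all of $\mathcal I_+$. Lemma 3(d) now gives $\mathcal I_+\subseteq A$ for large $k$. Likewise $\mathcal I_-\subseteq A$. By Lemma 3(a), $L=E<\log2$ at these times. ∎

### D.6 Proof of Lemma 6

Put $F_i=\sum_n\lambda_ng_{ni}x_n$. Then $\dot w_i=\|w_i\|F_i$ and $\frac d{dt}\|w_i\|=G_\lambda(w_i)$. The derivative of the quantity in question is

$$\|w_j\|\big(G_\lambda(w_i)-F_j^Tw_i\big)+\|w_i\|\big(G_\lambda(w_j)-F_i^Tw_j\big).$$

In each bracket the terms of the positive samples cancel. The terms of the negative samples are nonpositive, because $(z)_+\ge gz$ for $g\in[0,1]$. ∎

## E Proofs of the main results

### E.1 Proof of Theorem 1

(a) Resamples inherit the hypothesis, so it suffices to treat the dataset itself. The statement about KKT points is Proposition 2.

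Let $\Delta\ge0$, and let $\theta$ be a local minimizer. It is a KKT point, so Lemma 1 gives $x_n^Tw_i\ge0$ whenever $y_na_i>0$. Freeze the zero neurons. In constraint $n$, replace $(x_n^Tw_i)_+$ by $x_n^Tw_i$ for each neuron with $y_na_i>0$. Near $\theta$ this shrinks the feasible set and keeps $\theta$ feasible. So $\theta$ is a local minimizer of the new problem, and hence a KKT point of it.

The KKT conditions of the new problem are (3) with $g_{ni}=1$ whenever $y_na_i>0$. Proposition 2 shows that $\theta$ is optimal. A local minimizer exists by Proposition 1, so Proposition 2 also gives the uniqueness of $f^*$.

(b) Take the resample of Proposition 3. The local minimizer of Proposition 1 satisfies (5), so it is not optimal. ∎

### E.2 Proof of Theorem 2

By Proposition 4, the theorem of Lyu and Li applies. Thus $L\to0$, and every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point. By Theorem 1, all KKT points are optimal and compute $f^*$. The remaining two limits follow by compactness.

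For (i), let $p_0$ be half of the smaller of the normalized spherical measures of $\mathcal A_+$ and $\mathcal A_-$. Case (ii) follows from Lemma 5(b). The two neurons are eventually in their cones simultaneously, since the proof of Lemma 5(a) shows that a neuron never leaves its cone. ∎

### E.3 Proof of Theorem 3

We exclude the null set of $\theta_0$ for which some neuron is orthogonal to a training point. Constants may depend on $\theta_0$ and on the resample, but not on $s$. We use that $|\ell'(q)|\ge1/3$ for $q\le1/2$.

**Case (a).** Normalize the two samples to unit vectors $x,x'$, labeled positive, with $x^Tx'=-\beta$ and $0<\beta<1/2$. The resample is $\{Qx,x'\}$ with $Q=4/\beta$.

Consider a positive neuron. If $x'^Tw<0$, then $x'^T\dot w\le0$, so this inequality persists forever. The same holds for $x^Tw<0$. If $x^Tw>0$ and $f(\theta;Qx)\le1/2$, then

$$x^T\dot w\ge(Q/3-\beta)\|w\|>0,\qquad x'^T\dot w\le(1-\beta Q/3)\|w\|=-\|w\|/3.$$

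A neuron that starts active on $x$ therefore has $\|w\|\ge cs$ while the network is small. It reaches $x'^Tw<0$ within a time $t_0$ independent of $s$. For small $s$, the network does stay small until $t_0$. After $t_0$, no positive neuron is active on both samples.

Any feasible network with this property has objective at least $1+1/Q$. On the other hand,

$$\xi\mapsto\frac{\big((x+x')^T\xi\big)_+}{Q(1-\beta)}+\Big(1-\frac1Q\Big)(x'^T\xi)_+$$

is feasible. Its objective is $1-\frac1Q+\frac1Q\sqrt{2/(1-\beta)}$, which is less than $1+1/Q$. This proves case (a).

**Case (b).** Take the resample of Proposition 3 with $Q$ copies of each of $\xi_1=x_p$ and $\xi_2=x_{p'}/\epsilon$, and one copy of each $x_t/\epsilon$. Since the angles within each class are acute, $T$ is nonempty. Put

$$\kappa=\min_{j,k}\xi_j^T\xi_k>0,\qquad R=\max_k\|\xi_k\|,\qquad S=\sum_{t\in T}\|x_t\|/\epsilon,$$

and choose an integer $Q\ge9SR/\kappa$. Write $\dot w_i=\|w_i\|F_i$ for positive neurons. If neuron $i$ is active on some $\xi_j$ with $f(\theta;\xi_j)\le1/2$, then

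$$\xi_k^TF_i\ge Q\kappa/3-SR\ge2SR\qquad(k=1,2).\tag{17}$$

Call a positive neuron *live* if it is initially active on $\xi_1$ or $\xi_2$. The other positive neurons never become active on either point, because $x_t^T\xi_k>0$. If no neuron is live, the margin is never positive and we are done.

*Step 1: the early phase.* Fix $r_0\in(0,1]$ with $Rr_0^2\le1$, and let $t_1$ be the first time at which $\|\theta\|=r_0$. Then $t_1\to\infty$ as $s\to0$. Before $t_1$ we have $f(\theta;\xi_j)\le1/2$, so (17) applies to every live neuron. It gives

$$\|w_i(t)\|\ge cse^{2St},\qquad\xi_k^Tw_i(t)\ge cse^{2St}-Cs\qquad(k=1,2).$$

Choose $t_0$ large and independent of $s$. At time $t_0$, every live neuron has $\xi_k^Tw_i\ge s$ and $\|w_i\|\le Cs$. By (8), it has $\|w_i(t)\|\ge cs$ for all $t\ge t_0$.

The growth bound also shows that $t_1$ is finite and $se^{2St_1}\le C$. The neurons that are not live grow at exponential rate at most $S$, so their norms at $t_1$ are at most $C\sqrt s$. Hence some live neuron has norm at least $c$ at $t_1$. By (8), its norm stays above a constant $\delta>0$ from then on.

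*Step 2: the live neurons keep both samples.* Put $u_i=w_i/\|w_i\|$. At $t_0$, all live neurons have $\xi_k^Tu_i\ge c>2\sqrt s$. Suppose that there is a first time $t_2>t_0$ at which $\xi_k^Tu_i=\sqrt s$ for some live $i$ and some $k$. Fix this pair $(i,k)$.

On $[t_0,t_2]$, Lemma 6 gives $\|w_i\|\|w_j\|\|u_i-u_j\|^2\le Cs^2$ for every live $j$. Since $\|w_i\|\ge cs$, it follows that $\|u_i-u_j\|^2\le Cs/\|w_j\|$. Shortly before $t_2$ we have $\xi_k^Tu_i\le2\sqrt s$, and so

$$f(\theta;\xi_k)\le\sum_{j\text{ live}}\|w_j\|^2\Big(2\sqrt s+C\sqrt{s/\|w_j\|}\Big)\le C\sqrt s\,\big(1+\|\theta\|^2\big).$$

We also have $f(\theta;\xi_k)\ge c\|\theta\|^2-C$ on $[t_0,t_2]$. This is immediate before $t_1$, and it follows from Lemma 4 after $t_1$.

For small $s$, these two bounds force $\|\theta\|\le C$, and then $f(\theta;\xi_k)\le C\sqrt s\le1/2$. So (17) applies. Shortly before $t_2$,

$$\frac d{dt}\,\xi_k^Tu_i=\xi_k^TF_i-(u_i^TF_i)\,\xi_k^Tu_i\ge2SR-C\sqrt s>0.$$

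This contradicts the definition of $t_2$.

Therefore (5) holds for all $t\ge t_0$. Whenever $\gamma(\theta(t))>0$, we rescale $\theta(t)$ to have margin one and apply Proposition 3. This proves case (b). ∎

**The counterexample in Remark 2.** Let $Qx$ and $x'$ be as in case (a), and let $e$ be a unit vector orthogonal to both. Give the three points three different labels. This dataset satisfies the hypothesis of [1, Theorem 2].

In the subproblem for the class of $e$, both $Qx$ and $x'$ are negative. The sample $e$ contributes nothing to $x^T\dot w$ or $x'^T\dot w$. So the argument of case (a), with signs reversed, shows that after $t_0$ no negative neuron is active on both. Feasible networks with this property have objective at least $2+1/Q$. Subtracting the better network of case (a) from $(e^T\xi)_+$ gives a feasible network with a strictly smaller objective.

### E.4 Proof of Theorem 4

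Let $X$ be spike-free. No row $x_{n'}$ is a negative multiple of a row $x_n$, since $u=x_n/\|x_n\|$ would require $x_n^Tz>0$ and $x_{n'}^Tz=0$. So the hyperplanes $x_n^\perp$ are distinct. If $\alpha^TX=0$, then $\alpha^T(Xu)_+=0$ for all $u$. This function has a kink across $x_n^\perp$ unless $\alpha_n=0$. Hence the rows are independent.

Now assume that the rows are independent, and put $K=XX^T$. Every labeling is linearly separable, so Theorem 1 gives $3\Leftrightarrow4$.

$1\Leftrightarrow2$. The least squared norm of a solution of $Xu=z$ is $z^TK^{-1}z$. Write $z=z_+-z_-$. Then $X$ is spike-free if and only if

$$z^TK^{-1}z-z_+^TK^{-1}z_+=z_-^TK^{-1}z_--2z_+^TK^{-1}z_-\ge0\qquad\text{for all }z.$$

Statement 2 implies this, because $z_+$ and $z_-$ have disjoint supports. For the converse, take $z=e_n-\epsilon e_{n'}$ and let $\epsilon\to0$.

For $2\Leftrightarrow3$, let $K_S$ denote a principal submatrix. We use two standard consequences of block inversion, for distinct $n,n'\notin T$.

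- In the orthogonal projection of $x_n$ onto the span of $(x_t)_{t\in T}$, the coefficient of $x_t$ has the sign of $-(K_{T\cup\{n\}}^{-1})_{nt}$.
- The inner product of the residuals of $x_n$ and $x_{n'}$ has the sign of $-(K_{T\cup\{n,n'\}}^{-1})_{nn'}$.

When the coefficients are nonnegative, the residual of $x_n$ equals $\Pi_Tx_n$ by (9).

$2\Rightarrow3$. Deleting a sample $k$ replaces an entry $J_{nn'}$ of the inverse Gram matrix $J$ by $J_{nn'}-J_{nk}J_{kn'}/J_{kk}$. So nonpositive off-diagonal entries pass to every $K_S^{-1}$, and so do negative ones. Also, $\Pi_Tx_n\ne0$ by independence. The two facts above give $\Delta\ge0$ for every labeling, and $\Delta>0$ in the strict case.

$3\Rightarrow2$. Suppose that statement 2 fails. Take a minimal set $S$ for which $K_S^{-1}$ has a positive off-diagonal entry, at position $(n,n')$, and let $T=S\setminus\{n,n'\}$. By minimality, the coefficients of $x_n$ and $x_{n'}$ on $T$ are nonnegative. Hence $(\Pi_Tx_n)^T(\Pi_Tx_{n'})<0$. Label $n$ and $n'$ positive and $T$ negative to obtain $\Delta<0$. ∎

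### E.5 Proof of Corollary 1

Let $\mu$ be the unit axis of the positive cone, and put $b=\sin(\min\{D-r,\pi/2\})$. This cone is generated by the ball of radius $\sin r$ around $\mu$. The distance from $\mu$ to the negative cone is $b$, so $\|\Pi_T\mu\|\ge b$ for every finite set $T$ of negative samples.

Since $\Pi_T$ is 1-Lipschitz, it maps this ball into the ball of radius $\sin r$ around $\Pi_T\mu$. If $\sqrt2\sin r<b$, every vector in the latter ball makes an angle below $45^\circ$ with $\Pi_T\mu$. Any two such vectors have a positive inner product. The same holds for the other class, so $\Delta>0$.

Now let $\sqrt2\sin r>b$. The cones are linearly separable because $D>2r$. If $r>\pi/4$, Theorem 3(a) applies to a suitable pair.

Otherwise $D-r<\pi/2$. Choose $r'<r$ with $\sqrt2\sin r'>b$, and let $z$ be the unit vector of the negative cone closest to $\mu$. The points $\mu+v$ with $v\perp z$ and $\|v\|\le\sin r'$ lie in the positive cone and are pairwise acute. Their images under $\Pi_{\{z\}}$ fill a ball of radius $\sin r'$ in $z^\perp$, whose center has norm $b$. Since $\dim z^\perp\ge2$, two of these images make an obtuse angle. Theorem 3(b) applies to the corresponding two points together with $z$. ∎
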